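\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Var}{\operatorname{var}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\wt}{\widetilde}
\newcommand{\Sf}{\mathfrak S}
\newcommand{\ii}{\mathrm i}
\newcommand{\Gam}{\mathbf\Gamma_A}

\begin{document}

\begin{center}
{\Large\bf Block Asymptotic Independence of Rank-Based $L_q$ and Maximum Statistics via a Product Inequality}\par
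\vspace{0.4cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Zhao, Wang and Feng showed that, under mutual independence, finitely many power sums of pairwise rank correlations are asymptotically Gaussian and independent of the largest correlation. We give a short proof of their theorem for all three of their classes of rank statistics. The proof rests on one elementary inequality, which compares the expectation of a product over all pairs of coordinates with the product of the expectations. A single application yields both the Gaussian limit and the independence. No inclusion--exclusion, martingale central limit theorem or high-dimensional U-statistic theory is needed, and the cumulant and factorization assumptions of the original theorem are removed.
\end{abstract}

\noindent{\bf Keywords:} asymptotic independence; finite-$L_q$ tests; high-dimensional independence; random permutations; rank correlation.

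\medskip
\noindent{\bf MSC2020 subject classifications:} Primary 62G20, 60F05; secondary 62G10, 62H15.

\section{Introduction}

Let $\bm X_i=(X_{i1},\ldots,X_{ip})^\top$, $i=1,\ldots,n$, be a random sample from a distribution with continuous margins, and consider the hypothesis
\begin{equation}\label{eq:H0}
H_0:\ \hbox{the $p$ coordinates of $\bm X_1$ are mutually independent}.
\end{equation}
Rank tests of \eqref{eq:H0} aggregate the $\binom p2$ pairwise rank correlations, either through a sum of even powers or through a maximum. Sums respond to many weak dependencies and the maximum to a few strong ones. Their joint null distribution is the basis for combining them.

Each type of statistic has its own limit theory. \citet{LD2018} proved central limit theorems for sums of rank correlations and of their squares, and \citet{ZWS2025} studied $L_q$-type U-statistics. Gumbel limits for the maximum are due to \citet{HCL2017} for linear rank statistics and non-degenerate U-statistics, and to \citet{DHS2020} for degenerate U-statistics. Asymptotic independence of the sum of squares and the maximum was obtained by \citet{LX2015} and \citet{FJLX2022} for sample covariances and correlations, and by \citet{WLFM2024} for the three rank classes. \citet[Theorem 2.2]{ZWF2026} extended the last result to any fixed block of even powers. That theorem is our subject.

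Its original proof has two parts. The Gaussian limit is obtained from a martingale central limit theorem in the linear class. In the other two classes it is obtained by expanding each power into diagonal-free U-statistics and applying \citet{ZWS2025}, at the price of an extra assumption. Independence is then proved by inclusion--exclusion. For every $r$, one bounds the probabilities of $r$ simultaneous exceedances, deletes the coordinates involved, and controls the deleted terms by moments of order $6r$. \citet{Shi2026} turned this second part into a general principle and applied it to the present problem in Section 5.4 of that note. The principle still calls for exceedance and deletion estimates of every order, and it takes anti-concentration of the sums as a separate input.

We replace both parts by one step. The characteristic function of the sums, restricted to the event that the maximum stays below a threshold, is the expectation of a product over pairs. Proposition \ref{prop:product} shows that the factors may be treated as independent, at a cost of $O(n^{-1/2}+p^{-2})$. What remains is a Taylor expansion for one pair. The Gaussian limit and the independence thus use only the classical limit laws of a single rank correlation. As in \citet{ZWF2026}, the published Gumbel limits are quoted to identify the marginal law of the maximum.

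The ingredients have precedents. The restricted characteristic function was used by \citet{CT1979} for independent summands. Successive conditioning of characteristic functions is a standard method \citep{Jakubowski1986}, and \citet{JJ1986} obtained infinitely divisible limits for triangular arrays of U-statistics. Our error term is the four-cycle quantity in the central limit theorem of \citet{Hall1984}. We bound it by the eigenvalue multiplicity argument of \citet{SX1991} and \citet{Gowers2008}. The contribution here is to combine these ideas into a finite-sample inequality that does not depend on the form of the rank statistic.

Section \ref{sec:method} states the assumptions and results, and Section \ref{sec:discussion} comments on them. The appendices contain the proofs.

\paragraph{Notation.} All probabilities are computed under \eqref{eq:H0}. We write $N_p=\binom p2$, and $s<t$ stands for $1\le s<t\le p$. The group of permutations of $\{1,\ldots,n\}$ is $\Sf_n$, and $\pi$ is a uniform random element of it. The sign of $x\in\Sf_n$ is $\sgn(x)$, and $\ii=\sqrt{-1}$.

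\section{Framework and main theory}\label{sec:method}

\subsection{Rank-based classes and power sums}

Let $R_s(i)$ be the rank of $X_{is}$ among $X_{1s},\ldots,X_{ns}$. Then $R_1,\ldots,R_p$ are independent and uniform on $\Sf_n$. Put
\[
\pi_{st}=R_tR_s^{-1}.
\]
When the observations are sorted by coordinate $s$, their ranks in coordinates $s$ and $t$ are the pairs $(i,\pi_{st}(i))$. The simple linear rank statistic with scores $f,g$ and the U-statistic with a symmetric rank-based kernel $h$ of order $m$ are therefore
\begin{align}
V_{st}&=\frac1n\sum_{i=1}^n f\Big(\frac i{n+1}\Big)\,g\Big(\frac{\pi_{st}(i)}{n+1}\Big),\label{eq:V}\\
U_{st}&=\binom nm^{-1}\sum_{i_1<\cdots<i_m}h\{(i_1,\pi_{st}(i_1)),\ldots,(i_m,\pi_{st}(i_m))\}.\label{eq:U}
\end{align}
We write $W_{st}$ for $U_{st}$ when $h$ is non-degenerate and $Q_{st}$ when it is degenerate. For $A\in\{V,W,Q\}$, the centered statistic has the form
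\[
\wt A_{st}=A_{st}-\E A_{st}=a_n(\pi_{st})
\]
for a function $a_n$ on $\Sf_n$. The standardized power sums are
\[
Z_{A,q}=\frac{\sum_{s<t}(\wt A_{st}^{\,q}-\E\wt A_{12}^{\,q})}{\{N_p\Var(\wt A_{12}^{\,q})\}^{1/2}},
\qquad
\bm Z_A=(Z_{A,q_1},\ldots,Z_{A,q_K})^\top .
\]

\subsection{Assumptions}

Let $f_{ni}$ and $g_{ni}$ be the scores $f\{i/(n+1)\}$ and $g\{i/(n+1)\}$ minus their averages over $i$. Let $h_r$ be the null expectation of $h$ with its first $r$ arguments held fixed.

\begin{assumption}\label{ass:basic}
The margins are continuous, $p=p_n\to\infty$ as $n\to\infty$, and $q_1,\ldots,q_K$ are fixed positive even integers.
\end{assumption}

\begin{assumption}\label{ass:class}
The condition corresponding to the class $A$ holds.
\begin{itemize}
\item[(V)] The score $f$ is non-constant with a bounded derivative, and, for a constant $C_1$,
\[
0<\max_i g_{ni}^2\le C_1^2\,n^{-1}\sum_i g_{ni}^2 .
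\]
\item[(W)] The kernel $h$ is bounded with null mean zero, and $\zeta_1=\Var(h_1)>0$.
\item[(Q)] The kernel $h$ is bounded, $h_1=0$, and $h_2$ has the spectral expansion $h_2(x,y)=\sum_j\lambda_j\phi_j(x)\phi_j(y)$, where $\lambda_1\ge\lambda_2\ge\cdots\ge0$, $\Lambda=\sum_j\lambda_j\in(0,\infty)$ and $\sup_j\|\phi_j\|_\infty<\infty$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{ass:growth}
For $A\in\{V,W\}$, $\log p=o(n^{1/3})$. For $A=Q$, $\log p=o(n^\theta)$ for some
\[
\theta<\sup\Big\{k\in[0,1/3):\sum_{j>\lfloor n^{(1-3k)/5}\rfloor}\lambda_j=O(n^{-k})\Big\}.
\]
\end{assumption}

\begin{remark}
These conditions follow from Assumptions 2.1--2.4 of \citet{ZWF2026}. Non-constancy of $f$ is implicit there, since otherwise $\wt V_{st}=0$ cannot be standardized. We do not use their Assumption 2.5, their conditional mean conditions on $h$, or their factorization conditions on $h_1$ and $\phi_j$.
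\end{remark}

\subsection{A product inequality and single-pair moments}

The first proposition accounts for the dependence among the pairs.

\begin{proposition}\label{prop:product}
Let $n\ge5$ and $p\ge2$, and let $w:\Sf_n\to\mathbb C$ satisfy $|w|\le1$. Put $\alpha=\E w(\pi)$ and $\beta=\E\{w(\pi)\sgn(\pi)\}$. Then
\begin{equation}\label{eq:product}
\Big|\E\prod_{s<t}w(\pi_{st})-\alpha^{N_p}\Big|
\le N_p\Big(\frac{1-|\alpha|^2}{\sqrt{n-1}}+|\beta|^2\Big).
\end{equation}
\end{proposition}

The term $|\beta|^2$ cannot be omitted: for $w=\sgn$ and $p=3$, the left side equals one for every $n$.

The second proposition collects standard facts about one pair. Let $\sigma_{A,n}^2=\Var(\wt A_{12})$, let $\eta_1,\eta_2,\ldots$ be independent $N(0,1)$ variables, and set
\[
(\xi_n,\xi)=
\begin{cases}
\big(\wt A_{12}/\sigma_{A,n},\ \eta_1\big),&A\in\{V,W\},\\[1mm]
\big((n-1)\binom m2^{-1}\wt Q_{12},\ \sum_j\lambda_j(\eta_j^2-1)\big),&A=Q.
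\end{cases}
\]

\begin{proposition}\label{prop:pair}
Under Assumptions \ref{ass:basic} and \ref{ass:class}, $\xi$ has finite moments of all orders. For every integer $r\ge1$, $\E\xi_n^r\to\E\xi^r$ and $\Var(\xi^r)>0$.
\end{proposition}

In particular, the correlation matrix of $(\wt A_{12}^{\,q_1},\ldots,\wt A_{12}^{\,q_K})$ converges to
\[
\Gam=\{\operatorname{corr}(\xi^{q_j},\xi^{q_k})\}_{j,k=1}^K .
\]
This limit is the covariance matrix of \citet{ZWF2026}, which therefore always exists.

\subsection{Maximum statistics and block asymptotic independence}

We first state a result that needs no relation between $n$ and $p$.

\begin{theorem}\label{thm:transform}
Let Assumptions \ref{ass:basic} and \ref{ass:class} hold. For arbitrary sets $B_n\subset\mathbb R$, define
\[
D_n=\{\wt A_{st}\notin B_n\hbox{ for all }s<t\},\qquad
\nu_n=N_p\,\Pp(\wt A_{12}\in B_n).
\]
Then, for every $\bm u\in\mathbb R^K$,
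\begin{equation}\label{eq:transform}
\E\{\exp(\ii\bm u^\top\bm Z_A)\ind_{D_n}\}
=\exp\big(-\tfrac12\bm u^\top\Gam\bm u-\nu_n\big)+o(1).
\end{equation}
\end{theorem}

The choice $B_n=\varnothing$ gives $\bm Z_A\Rightarrow N_K(0,\Gam)$, which is Theorem 2.1 of \citet{ZWF2026}. The factorization of the right side of \eqref{eq:transform} gives the independence.

For $A\in\{V,W\}$, the normalized maximum and its limiting distribution function are
\[
M_A=\sigma_{A,n}^{-2}\max_{s<t}\wt A_{st}^{\,2}-4\log p+\log\log p,
\qquad
G_A(y)=\exp\{-(8\pi)^{-1/2}e^{-y/2}\},
\]
where $\pi$ in the last formula is the usual constant. For $A=Q$, let $\mu_1$ be the multiplicity of $\lambda_1$, put $\kappa=\prod_{j>\mu_1}(1-\lambda_j/\lambda_1)^{-1/2}$, and set
\begin{align*}
M_Q&=\frac{n-1}{\lambda_1\binom m2}\max_{s<t}\wt Q_{st}-4\log p-(\mu_1-2)\log\log p+\frac\Lambda{\lambda_1},\\
G_Q(y)&=\exp\Big\{-\frac{2^{\mu_1/2-2}\kappa}{\Gamma(\mu_1/2)}e^{-y/2}\Big\}.
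\end{align*}
Under Assumptions \ref{ass:basic}--\ref{ass:growth}, it is known that
\begin{equation}\label{eq:gumbel}
\Pp(M_A\le y)\to G_A(y),\qquad y\in\mathbb R.
\end{equation}
For $V$ and $W$ these are Theorems 1 and 2 of \citet{HCL2017}, and for $Q$ this is Theorem 4.2 of \citet{DHS2020}. In the first of these theorems, reverse the order of the coordinates, so that $g$ supplies the regression constants and $f$ is the score function. Its third-moment condition follows from (V), because $|\sum_i g_{ni}^3|\le\max_i|g_{ni}|\sum_i g_{ni}^2$.

The next statement is Theorem 2.2 of \citet{ZWF2026}, under fewer assumptions.

\begin{theorem}\label{thm:block}
Let $A\in\{V,W,Q\}$ and let Assumptions \ref{ass:basic}--\ref{ass:growth} hold. Then
\[
(\bm Z_A,M_A)\Rightarrow(\bm Z,M),
\]
where $\bm Z\sim N_K(0,\Gam)$, $M$ has distribution function $G_A$, and $\bm Z$ and $M$ are independent.
\end{theorem}

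\begin{remark}
The proof of Theorem \ref{thm:transform} does not use \eqref{eq:gumbel}. Taking $\bm u=0$ and $D_n=\{M_A\le y\}$ shows that \eqref{eq:gumbel} is equivalent to $\nu_n\to-\log G_A(y)$. The quoted limits thus supply only a tail estimate for one pair. For $A=Q$, that estimate is given directly by Theorem 4.1 and Proposition 3.2 of \citet{DHS2020}. Neither involves their convention $Q_{st}=Q_{ts}$, so no symmetry between the two coordinates is required here.
\end{remark}

\section{Discussion}\label{sec:discussion}

The relative ranks $\pi_{st}$ are not mutually independent, since $\pi_{23}\pi_{12}=\pi_{13}$. Proposition \ref{prop:product} shows that such relations have a negligible effect on products whose factors have mean $1-O(1/N_p)$, unless the factors detect the parity of the permutation. The reason is the invariance of rank statistics under relabeling of the observations. This is why one argument covers the three classes, and why degeneracy affects only the single-pair laws.

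The growth restriction on $p$ enters only through \eqref{eq:gumbel}. For faster growth, Theorem \ref{thm:transform} still gives the joint behavior in terms of the exact single-pair tail probability. We have not attempted to turn \eqref{eq:transform} into a Berry--Esseen bound.

\appendix

\section{Proof of Proposition \ref{prop:product}}

Let $R,R'$ be uniform on $\Sf_n$, independent of each other and of $R_1,\ldots,R_p$. Put $w_0=w-\alpha$ and
\[
c(x,x')=\E\{w_0(x\pi)\overline{w_0(x'\pi)}\},\qquad
\delta^2=\E|c(R,R')|^2 .
\]
Note that $\E c(R,R')=0$, and that $|\alpha|^2+c(x,x')=\E\{w(x\pi)\overline{w(x'\pi)}\}$ lies in the closed unit disc.

\paragraph{Step 1: adding one coordinate at a time.}
Define
\[
P_\ell=\prod_{s<t\le\ell}w(\pi_{st}),\qquad
H_\ell=\E\Big\{\prod_{s\le\ell}w(RR_s^{-1})\Bigm|R_1,\ldots,R_\ell\Big\},
\]
so that $P_1=1$ and $\E P_{\ell+1}=\E(P_\ell H_\ell)$ for $1\le\ell<p$. Given $R$ and $R'$, factors with different $s$ are independent. Hence $\E H_\ell=\alpha^\ell$ and
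\[
\E|H_\ell|^2=\E\prod_{s\le\ell}w(RR_s^{-1})\overline{w(R'R_s^{-1})}
=\E\big[\{|\alpha|^2+c(R,R')\}^\ell\big].
\]
For $z,z_0$ in the closed unit disc, Taylor's formula gives
\[
|z^\ell-z_0^\ell-\ell z_0^{\ell-1}(z-z_0)|\le\ell^2|z-z_0|^2/2 .
\]
Take $z_0=|\alpha|^2$ and $z=z_0+c(R,R')$. The linear term has mean zero, so
\[
\E|H_\ell-\alpha^\ell|^2=\E|H_\ell|^2-|\alpha|^{2\ell}\le\ell^2\delta^2/2 .
\]
Since $|P_\ell|\le1$, it follows that $|\E P_{\ell+1}-\alpha^\ell\E P_\ell|\le\ell\delta/\sqrt2$. Iterating over $\ell=1,\ldots,p-1$ and using $|\alpha|\le1$, we obtain
\begin{equation}\label{eq:telescope}
|\E P_p-\alpha^{N_p}|\le N_p\,\delta/\sqrt2 .
\end{equation}

\paragraph{Step 2: bounding $\delta$.}
The matrix $\mathbf C=\{c(x,x')/n!\}$ acts on complex functions on $\Sf_n$. It is Hermitian and positive semidefinite, with
\[
\tr\mathbf C=\E|w_0(\pi)|^2\le1-|\alpha|^2,\qquad
\tr\mathbf C^2=\delta^2,\qquad
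\mathbf C1=0,\qquad
\mathbf C\sgn=|\beta|^2\sgn .
\]
The last identity holds because $\sgn$ is multiplicative. Let $\mathcal H$ be the orthogonal complement of the functions $1$ and $\sgn$, and put $k=\lfloor n/2\rfloor$. Step 3 shows that every eigenvalue of $\mathbf C$ on $\mathcal H$ has multiplicity at least $k$. Each such eigenvalue is then at most $(\tr\mathbf C)/k$, and so
\[
\delta^2\le(1-|\alpha|^2)^2/k+|\beta|^4 .
\]
Because $2k\ge n-1$, this bound and \eqref{eq:telescope} give \eqref{eq:product}.

\paragraph{Step 3: multiplicities.}
For $\gamma\in\Sf_n$, let $(T_\gamma\varphi)(x)=\varphi(x\gamma)$. These operators satisfy $T_\gamma T_{\gamma'}=T_{\gamma\gamma'}$ and preserve $\mathcal H$. They commute with $\mathbf C$, since $c(x\gamma,x'\gamma)=c(x,x')$. Thus they preserve each eigenspace $\mathcal E\ne\{0\}$ of $\mathbf C$ on $\mathcal H$. The classical bound on the degrees of representations of $\Sf_n$ would now give $\dim\mathcal E\ge n-1$ \citep[see][]{Rasala1977}. We need only $\dim\mathcal E\ge k$, for which a standard elementary argument suffices.

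The transpositions $\tau_j=(2j-1\ \ 2j)$, $1\le j\le k$, act as commuting involutions. Hence $\mathcal E$ has a basis of common eigenvectors, each with a pattern of eigenvalues in $\{-1,1\}^k$.

Suppose that each of these patterns is constant. Then $\tau_1$ and $\tau_2$ act identically on $\mathcal E$. By conjugation, so do any two disjoint transpositions. As $n\ge5$, two overlapping transpositions are both disjoint from a third, so all transpositions act identically on $\mathcal E$. A basis vector is then fixed by all transpositions or negated by all of them. It is therefore a multiple of $1$ or of $\sgn$, contradicting $\mathcal E\subset\mathcal H$.

So some basis vector $\varphi$ has a pattern with $r$ negative entries, where $0<r<k$. Every permutation of $\tau_1,\ldots,\tau_k$ is induced by conjugation with some $\gamma$, and $T_{\tau_j}T_\gamma\varphi=T_\gamma T_{\gamma^{-1}\tau_j\gamma}\varphi$. Hence all $\binom kr\ge k$ rearrangements of the pattern occur in $\mathcal E$. Eigenvectors with different patterns are linearly independent, which proves $\dim\mathcal E\ge k$. \qed

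\section{Proof of Proposition \ref{prop:pair}}

It suffices to show that $\xi_n\Rightarrow\xi$ and that $\E\xi_n^r=O(1)$ for every even $r$. The moments then converge to finite limits by uniform integrability. Also $\Var(\xi^r)>0$ for every $r\ge1$, because $\xi$ has no atoms; for $A=Q$ this uses $\lambda_1>0$. The moment bounds below are classical and are included for completeness.

\paragraph{Linear rank statistics.}
Here $\xi_n$ is distributed as $\sum_i b_ic_{\pi(i)}$, where
\[
b_i=\frac{f_{ni}}{(\sum_jf_{nj}^2)^{1/2}},\qquad
c_i=\frac{(n-1)^{1/2}g_{ni}}{(\sum_jg_{nj}^2)^{1/2}} .
\]
Both sequences sum to zero, $\sum_ib_i^2=1$, $\sum_ic_i^2=n-1$ and $|c_i|\le C_1$. Since $f$ is Lipschitz and non-constant, $n^{-1}\sum_jf_{nj}^2$ has a positive limit, so $\max_i|b_i|=O(n^{-1/2})$. Under these conditions the permutation central limit theorem of \citet{WW1944} gives $\xi_n\Rightarrow N(0,1)$.

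Next, group the terms of
\[
\E\xi_n^r=\sum_{i_1,\ldots,i_r}b_{i_1}\cdots b_{i_r}\,\E\{c_{\pi(i_1)}\cdots c_{\pi(i_r)}\}
\]
by the pattern of equalities among the indices. Within a group the expectation is constant and at most $C_1^r$ in absolute value. The sum of $b_{i_1}\cdots b_{i_r}$ over the group is a polynomial in the power sums $\sum_ib_i^e$, $1\le e\le r$, with coefficients not depending on $n$. All these power sums lie in $[-1,1]$. Hence $\E\xi_n^r=O(1)$.

\paragraph{U-statistics.}
Regard $U_{12}$ as a U-statistic in the independent observations $(X_{i1},X_{i2})$. The limit theorems for square-integrable kernels \citep[Sections 5.2.1, 5.5.1 and 5.5.2]{Serfling1980} give $\xi_n\Rightarrow\xi$ in both classes, and $n\sigma_{W,n}^2\to m^2\zeta_1$.

Put $d=1$ for $W$ and $d=2$ for $Q$. The moment $\E U_{12}^r$ is the average, over $r$-tuples of $m$-subsets of $\{1,\ldots,n\}$, of the expected product of the $r$ kernels. This expectation is bounded, and it vanishes if one subset shares fewer than $d$ indices with the union of the others. In every remaining tuple, each subset has at least $d$ repeated indices, so the union has at most $r(m-d)+rd/2$ elements. Such tuples form a fraction $O(n^{-rd/2})$ of the total. Thus $\E U_{12}^r=O(n^{-rd/2})$, that is, $\E\xi_n^r=O(1)$. \qed

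\section{Proof of Theorem \ref{thm:transform}}

Write $N=N_p$. By passing to subsequences, we may assume that $\nu_n\to\nu\in[0,\infty]$.

Suppose first that $\nu=\infty$. The $\pi_{st}$ are pairwise independent, because each of two distinct pairs contains an index outside the other. The number of pairs with $\wt A_{st}\in B_n$ therefore has mean $\nu_n$ and variance at most $\nu_n$. Chebyshev's inequality gives $\Pp(D_n)\le1/\nu_n$, and both sides of \eqref{eq:transform} tend to zero.

Now let $\nu<\infty$. On $\Sf_n$, equipped with the uniform distribution, define
\[
Y=\sum_{j=1}^Ku_j\frac{a_n^{q_j}-\E a_n^{q_j}}{\{\Var(a_n^{q_j})\}^{1/2}},\qquad
J=\ind\{a_n\in B_n\},\qquad
w=e^{\ii Y/\sqrt N}(1-J).
\]
Then
\[
\exp(\ii\bm u^\top\bm Z_A)\ind_{D_n}=\prod_{s<t}w(\pi_{st}).
\]
We have $\E Y=0$ and $\E J=\nu_n/N$. Since $Y$ is unchanged by rescaling $a_n$, Proposition \ref{prop:pair} gives $\E Y^2\to\bm u^\top\Gam\bm u$ and $\E|Y|^3=O(1)$. By Taylor's formula,
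\begin{equation}\label{eq:expand}
w=1+\frac{\ii Y}{\sqrt N}-\frac{Y^2}{2N}-J+\rho,\qquad
|\rho|\le\frac{|Y|^3}{6N^{3/2}}+\frac{|Y|J}{\sqrt N}.
\end{equation}
H\"older's inequality gives $\E(|Y|J)=O(N^{-2/3})$, so $\E|\rho|=o(1/N)$. Therefore
\begin{equation}\label{eq:alpha}
\alpha=\E w=1-\frac{\frac12\bm u^\top\Gam\bm u+\nu+o(1)}{N},
\qquad 1-|\alpha|^2=O(1/N).
\end{equation}

It remains to bound $\beta=\E(w\sgn)$. Put $q=\max_jq_j$, and take $m=1$ when $A=V$. By \eqref{eq:V} and \eqref{eq:U}, $Y(x)$ is a sum of terms, each depending on the values of $x$ at no more than $mq$ fixed positions. If $n\ge mq+2$, exchanging the values at two other positions preserves such a term and reverses $\sgn(x)$. Hence $\E(Y\sgn)=0$. Since also $\E\sgn=0$, \eqref{eq:expand} gives $\beta=O(1/N)$.

Proposition \ref{prop:product} and \eqref{eq:alpha} now yield
\[
\E\prod_{s<t}w(\pi_{st})=\alpha^N+O(n^{-1/2}+N^{-1})
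\longrightarrow\exp\big(-\tfrac12\bm u^\top\Gam\bm u-\nu\big),
\]
which is \eqref{eq:transform}. \qed

\section{Proof of Theorem \ref{thm:block}}

Fix $y\in\mathbb R$. The event $\{M_A\le y\}$ has the form $D_n$, with $B_n$ an upper tail for $A=Q$ and a two-sided tail otherwise. Comparing \eqref{eq:transform} at $\bm u$ and at $0$ gives
\[
\E[\exp(\ii\bm u^\top\bm Z_A)\ind\{M_A\le y\}]
=\exp\big(-\tfrac12\bm u^\top\Gam\bm u\big)\,\Pp(M_A\le y)+o(1).
\]
By \eqref{eq:gumbel}, $\Pp(M_A\le y)\to G_A(y)>0$. L\'evy's continuity theorem then shows that the conditional law of $\bm Z_A$ given $M_A\le y$ converges to $N_K(0,\Gam)$. This limit has standard normal margins, so its distribution function is continuous. Consequently,
\[
\Pp(\bm Z_A\le\bm x,\ M_A\le y)\to\Pp(\bm Z\le\bm x)\,G_A(y)
\]
for all $\bm x\in\mathbb R^K$ and $y\in\mathbb R$. \qed

\end{document}
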